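\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A mountain-pass formula for structured singular values and its application to perturbations of dissipative-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formulas for the real stability radius and for the structured singular value with three complex blocks rest on a duality that holds for three quadratic forms and fails for four. In this paper, we determine the exact value for four forms, without any genericity assumption. Whenever the dual bound is not sharp, it is attained at a multiple eigenvalue, and the true value is the height of the mountain pass of the next eigenvalue, starting from that point. This gives exact eigenvalue formulas for the structured singular value under real symmetric, real semidefinite and real Hamiltonian perturbations, and under four complex blocks. It also characterizes the real angular stability radius of sectorial matrices that need not be symmetric. We then obtain the distance to asymptotic instability of a dissipative-Hamiltonian system when all three coefficients undergo restricted complex structure-preserving perturbations, and when its dissipation or energy matrix undergoes real symmetric perturbations. Examples show that the mountain pass cannot be dispensed with.
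\end{abstract}

\section{Introduction}

This paper concerns systems of quadratic inequalities
\begin{equation}\label{eq:system}
P(p)[z]\geq 0\quad\text{for all }p\in\Omega,\qquad z\in\C^n\setminus\{0\},
\end{equation}
where $\Omega\subseteq\R^d$ is convex and the real-valued quadratic form $P(p)$ depends affinely on $p$. Such a system involves $d+1$ forms. We ask three questions.
\begin{enumerate}
\item \emph{Existence}: can the solvability of~\eqref{eq:system} be read from the eigenvalues of the forms $P(p)$?
\item \emph{Value}: if $P=A-cN$ with $N$ positive definite, what is the largest $c$ for which a solution exists?
\item \emph{Computation}: can this value be found from a few extreme eigenvalues, with a guaranteed error?
\end{enumerate}

These questions are what remains of a structured distance problem once the associated mapping problem has been solved. For $M\in\C^{m,m}$ and a class $\mathcal S$ of perturbations, the structured singular value is
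\[
\mu_{\mathcal S}(M)=\big(\inf\{\|\Delta\|:\ \Delta\in\mathcal S,\ \det(I-\Delta M)=0\}\big)^{-1}.
\]
The determinant vanishes when $\Delta$ maps $Mz$ to $z$ for some $z\neq0$, and a mapping theorem turns this into a system~\eqref{eq:system}. At most three forms occur for three complex blocks~\cite{Doy82}, for one unstructured real block~\cite{Qiu95,BerRQ98}, and for one Hermitian or complex skew-symmetric block~\cite{Kar11,KarKK10}. In each of these cases $\mu_{\mathcal S}$ is obtained by minimizing an eigenvalue. Four complex blocks lead to four forms, and then the minimum is only an upper bound~\cite{PacD93}. A single real symmetric block also leads to four forms. To our knowledge, no exact eigenvalue formula was known in either case.

The same barrier is met for dissipative-Hamiltonian (DH) systems
\begin{equation}\label{eq:DH}
\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\succeq0,\quad Q\succ0.
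\end{equation}
Mehl, Mehrmann and Sharma found their distances to asymptotic instability under complex perturbations of one coefficient~\cite{MehMS16} and under real structure-preserving perturbations of $R$~\cite{MehMS17}. Baghel, Gillis and Sharma~\cite{BagGS21} raised the problem of perturbing several of $J,R,Q$ together. They solved the dissipative mapping problem and deduced bounds for the pair $(J,R)$. Benner, Mehrmann, Prajapati and Sharma have since obtained formulas for complex perturbations of $(J,R)$ with $Q$ fixed~\cite{BenMPS25}, and formulas and bounds for the descriptor form $E\dot x=(J-R)x$~\cite{BenMPS26}. We shall see that perturbing $J$, $R$ and $Q$, each with its own restriction matrix and its own norm bound, leads to exactly four forms. So does a real symmetric perturbation of $R$ that may create negative damping, whose complex counterpart is treated in~\cite{MehMS16,AliMM18}.

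Three lines of work go beyond exact duality. For a fixed number of forms, there are polynomial-time algorithms from real algebraic geometry~\cite{Bar93,Bie16}. For three real or four Hermitian constraints, Ai, Liang and Yuan~\cite{AiLY23} give a test for the presence of a duality gap. Closest to our method is the work of Agrachev~\cite{Agr88} and Agrachev and Lerario~\cite{AgrL12}, who relate the topology of a solution set to the inertia of the combinations of the forms. Building on it, Blekherman and Dunbar~\cite{BleD24} certify the unsolvability of three real quadratic inequalities by a noncontractible loop of combinations with prescribed inertia. The idea of a topological certificate in the space of multipliers is due to these authors, and for Hermitian forms, part~3 of Theorem~\ref{thm:main} is an analogue of that criterion. Our contribution is to locate the certificate, to extract the exact value from it, and to do so also for the non-Hermitian forms produced by real perturbations.

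\subsection{Contributions and outline of the paper}

Section~\ref{sec:prelim} collects auxiliary results. Section~\ref{sec:main} answers the three questions for systems of four forms that are invariant under $z\mapsto e^{i\theta}z$. The main result is Theorem~\ref{thm:main}: one minimizes the second largest eigenvalue, and if it meets the third eigenvalue at the minimizer, then the value is the highest level of the third eigenvalue at which one can leave $\Omega$ from that point. Straight escape routes suffice.

Section~\ref{sec:mu} derives the formulas for structured singular values. It also treats real dissipative perturbations of bounded phase, a problem that Khong, Mao, Qiu and Ringh~\cite{KhoMQR26} solved for complex symmetric $M$. Section~\ref{sec:DH} gives the stability radii of DH systems, and Section~\ref{sec:ex} contains examples. Perturbations are measured in the spectral norm, whereas~\cite{BagGS21} uses the Frobenius norm. Real skew-symmetric perturbations of $J$ lead to more than four forms and are not covered.

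\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the pseudoinverse, $\sigma_k$ for the $k$th largest singular value, and $T_H$, $T_S$ for the Hermitian and skew-Hermitian parts of $T$. A \emph{form} is a quadratic form on $\C^n$ regarded as a real space of dimension $2n$. Subspaces, dimensions and multiplicities are understood over $\R$ unless stated otherwise. In particular, each eigenvalue of a Hermitian form $z^*Hz$ is counted twice. The value of a form $F$ is $F[z]$ and its bilinear form is $F(z,z')$. A subspace is \emph{nonnegative} (\emph{positive}) if $F$ is positive semidefinite (definite) on it. The number of nonnegative eigenvalues of $F$ is denoted by $\ind F$. It equals the largest dimension of a nonnegative subspace.

An affine family $P$ is \emph{feasible on $\Omega$} if~\eqref{eq:system} has a solution. Its \emph{gradient map} $g:\C^n\to\R^d$ is defined by
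\begin{equation}\label{eq:grad}
P(p')[z]=P(p)[z]+\langle p'-p,g(z)\rangle .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

We begin with standard facts about forms.

\begin{lemma}\label{lem:sub}
Let $F$ be a form and let $L$ be a nonnegative subspace.
\begin{enumerate}
\item If $\dim L<\ind F$, then there is $e\notin L$ with $F[e]\geq0$ and $F(\ell,e)=0$ for all $\ell\in L$.
\item If $F$ has fewer than $\dim L$ positive eigenvalues, then $L\cap\ker F\neq\{0\}$.
\item The positive subspaces of a given dimension form a path-connected set.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take a nonnegative subspace $V$ with $\dim V>\dim L$. Let $V'$ consist of the vectors of $V$ that are $F$-orthogonal to $L$, and put $L_0=V'\cap L$. Every $\ell\in L_0$ has $F[\ell]=0$, and so is $F$-orthogonal to $V$. Hence $V'$ is cut out of $V$ by at most $\dim L-\dim L_0$ equations, and $\dim V'>\dim L_0$. Take $e\in V'\setminus L$.

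2. Otherwise $L\oplus\ker F$ is a nonnegative subspace of dimension larger than $\ind F$.

3. Write $v=v_++v_-$ along the spectral subspaces $E_+$ and $E_-$ of the positive and nonpositive eigenvalues. Since $F[v_++sv_-]\geq F[v]$ for $0\leq s\leq1$, a positive subspace can be moved into $E_+$ through positive subspaces. The Grassmannians of $E_+$ are path-connected.
\end{proof}

The next result is Krein's theorem on norm-preserving Hermitian extensions~\cite{Kre47}. We need the particular solution given here.

\begin{lemma}\label{lem:map}
Let $\mathbb F\in\{\R,\C\}$, $X,Y\in\mathbb F^{m,k}$ and $\tau>0$. There is $\Delta=\Delta^*\in\mathbb F^{m,m}$ with $\Delta X=Y$ and $\|\Delta\|\leq\tau$ if and only if $X^*Y$ is Hermitian and $Y^*Y\preceq\tau^2X^*X$. One solution is then
\begin{equation}\label{eq:krein}
\Delta=\tau I-U(U^*X)^\dagger U^*,\qquad U=\tau X-Y.
\end{equation}
\end{lemma}

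\begin{proof}
Necessity is clear. Conversely, $T:=2\tau U^*X=U^*U+\tau^2X^*X-Y^*Y\succeq U^*U$. Therefore $UT^\dagger T=U$ and $0\preceq UT^\dagger U^*\preceq I$. The first relation gives $\Delta X=Y$, and the second gives $\|\Delta\|\leq\tau$.
\end{proof}

A real matrix maps $x\in\C^m$ to $y\in\C^m$ if and only if it maps $X=[\real x\ \ \imag x]$ to $Y=[\real y\ \ \imag y]$. For these matrices,
\begin{equation}\label{eq:gram}
X^TY=\frac12\begin{bmatrix}\real x^*y+\real x^Ty&\imag x^Ty+\imag x^*y\\ \imag x^Ty-\imag x^*y&\real x^*y-\real x^Ty\end{bmatrix}.
\end{equation}

Our only topological tool is the degree modulo $2$ of a map between closed connected manifolds of the same dimension~\cite{Mil65}. It is the parity of the number of preimages of a regular value, and it is invariant under homotopy. If $\dim V=d$ and $g$ has no zero on $V\setminus\{0\}$, then $g/\|g\|$ maps the real projective space of $V$ to the unit sphere of $\R^d$. We denote its degree modulo $2$ by $\deg(g,V)$.

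\begin{lemma}\label{lem:deg}
Let $d\geq2$, let $\K\subset\R^d$ be compact and convex with nonempty interior, and let $P$ be infeasible on $\K$. Then $g(z)\neq0$ whenever $z\neq0$ and $P(p)[z]\geq0$ for some $p\in\K$.

Let $\mathcal U$ be the set of $p\in\K$ for which $P(p)$ has a positive subspace $V$ of dimension $d$. Then $\delta(p):=\deg(g,V)$ is independent of $V$, is locally constant on $\mathcal U$, and vanishes on $\mathcal U\cap\partial\K$.
\end{lemma}

\begin{proof}
By~\eqref{eq:grad}, a vector $z\neq0$ with $P(p)[z]\geq0$ and $g(z)=0$ would be a solution on $\K$. Independence of $V$ follows from part~3 of Lemma~\ref{lem:sub} and homotopy invariance. A positive subspace of $P(p)$ remains positive near $p$, so $\delta$ is locally constant.

For $p\in\mathcal U\cap\partial\K$, choose a unit vector $y$ with $\langle p'-p,y\rangle\geq0$ for all $p'\in\K$. A vector $z\in V\setminus\{0\}$ with $g(z)/\|g(z)\|=y$ would be a solution on $\K$. Thus $y$ has no preimage and $\delta(p)=0$.
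\end{proof}

Finally, we recall the duality for three forms. Its two cases underlie~\cite{Doy82} and~\cite{Qiu95,BerRQ98}, respectively. We include a short proof.

\begin{lemma}\label{lem:three}
Let $D\subset\C=\R^2$ be nonempty, compact and convex, and let $F(\beta)$ be an affine family. Assume that all $F(\beta)$ are Hermitian forms, or that $D$ is a disc centred at $0$ and $F(\beta)[z]=z^*Hz+\real(\bar\beta z^TSz)$. If $\ind F(\beta)\geq2$ for all $\beta\in D$, then $F$ is feasible on $D$.
\end{lemma}

\begin{proof}
In the Hermitian case, let $\beta_0$ minimize the largest eigenvalue of $F(\beta)$ over $D$. The minimum is nonnegative. The subdifferential at $\beta_0$ is the convex hull of the vectors $g(z)$, where $z$ runs over the unit eigenvectors for that eigenvalue. By the Toeplitz--Hausdorff theorem, these vectors already form a convex set. So one of them satisfies $\langle\beta-\beta_0,g(z)\rangle\geq0$ on $D$, and $z$ is a solution.

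In the other case we may assume that the radius is positive. If $F$ is infeasible then, by compactness, so is $F+\varepsilon\|\cdot\|^2$ for some $\varepsilon>0$. For this family, Lemma~\ref{lem:deg} gives $\mathcal U=D$, and hence $\delta\equiv0$. At $\beta=0$ the form is Hermitian, so it is positive on a complex line $V=\C z$. On this line $g(e^{i\theta}z)=e^{2i\theta}z^TSz$ turns once around $0$ as $\theta$ runs over $[0,\pi]$. Thus $\delta(0)=1$, a contradiction.
\end{proof}

\section{Characterization of the value for four forms}\label{sec:main}

In this section $d=3$, and points of $\R^3$ are written as $p=(t,\beta)\in\R\times\C$. The \emph{slice} of a set at level $t$ consists of its points with first coordinate $t$.

\begin{definition}
An affine family $P$ on a convex set $\Omega\subseteq\R^3$ is of \emph{Hermitian type} if every $P(p)$ is a Hermitian form. It is of \emph{mixed type} if
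\[
P(t,\beta)[z]=z^*(H+tK)z+\real(\bar\beta\,z^TSz),\qquad H=H^*,\quad K=K^*,\quad S=S^T,
\]
and $\Omega$ is invariant under the rotations $(t,\beta)\mapsto(t,e^{i\theta}\beta)$. In both cases $P$ is called \emph{admissible} on $\Omega$.
\end{definition}

In the mixed case, $g(z)=(z^*Kz,z^TSz)$ and $P(t,\beta)[e^{i\theta}z]=P(t,e^{-2i\theta}\beta)[z]$. So for both types, the set of values of $P(\cdot)[z]$ on a slice does not change when $z$ is multiplied by $e^{i\theta}$. We call this \emph{phase invariance}.

The first lemma shows that a solution provides an escape route from every point of index at least three.

\begin{lemma}\label{lem:ray}
Let $P$ be admissible and feasible on $\Omega$. Then $\ind P\geq2$ on $\Omega$. If $p\in\Omega$ and $\ind P(p)\geq3$, then there is $q\in\R^3\setminus\{0\}$ such that $\ind P(p+sq)\geq3$ for all $s\geq0$ with $p+sq\in\Omega$.
\end{lemma}

\begin{proof}
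Let $z$ be a solution. By phase invariance, $L=\C z$ is nonnegative for $P(p')$ for all $p'\in\Omega$, which gives the first claim. Choose $e$ for $P(p)$ and $L$ as in part~1 of Lemma~\ref{lem:sub}. Let $P'$ be the linear part of $P$. The two real linear equations
\[
P'(q)(z,e)=P'(q)(iz,e)=0
\]
have a solution $q\neq0$ in $\R^3$. Choose its sign so that $P'(q)[e]\geq0$. For $\ell\in L$, $r\in\R$ and $s$ as in the statement,
\[
P(p+sq)[\ell+re]=P(p+sq)[\ell]+r^2\big(P(p)[e]+sP'(q)[e]\big)\geq0 .\qedhere
\]
\end{proof}

The second lemma describes a dual minimizer when there is a duality gap.

\begin{lemma}\label{lem:key}
Let $\K\subset\R^3$ be compact and convex with nonempty interior, and let $P$ be admissible and infeasible on $\K$. Suppose that $\ind P\geq2$ on $\K$, and that $P(p_0)$ has at most one positive eigenvalue for some $p_0=(t_0,\beta_0)\in\K$. Then
\begin{enumerate}
\item $\ind P(p)\geq2$ for all $p\in\R^3$;
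\item $P(p_0)$ has a nonnegative subspace $V$ of dimension three with $\deg(g,V)=1$;
\item in the mixed case, there are unit vectors $z_\pm$ and numbers $k_+<0<k_-$ such that $P(t,\beta)[z_\pm]=(t-t_0)k_\pm$ for all $(t,\beta)\in\R^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\K_t$ be the slice of $\K$ at level $t$, and let $Z_t$ be the set of unit solutions on $\K_t$. By Lemma~\ref{lem:three}, $Z_t\neq\emptyset$ whenever $\K_t\neq\emptyset$. Put $Z=Z_{t_0}$ and
\[
Z^\pm=\{z\in Z:\ P(t,\beta)[z]<0\text{ for some }(t,\beta)\in\K\text{ with }\pm(t-t_0)>0\}.
\]
These sets are phase invariant and open in $Z$. They cover $Z$ because $P$ is infeasible. They are disjoint because an affine function that takes negative values on $\K$ on both sides of $\K_{t_0}$ also takes one on $\K_{t_0}$.

\emph{Step 1: both sets are nonempty.} Suppose that $Z=Z^+$; the case $Z=Z^-$ is symmetric. Then $\K$ has points above level $t_0$. Choose $t_j\downarrow t_0$ with $t_j>t_0$, and $z_j\in Z_{t_j}$ converging to some $z$. By convexity, each point of $\K_{t_0}$ is a limit of points of $\K_{t_j}$, so $z\in Z=Z^+$. Thus $P(p')[z]<0$ for some $p'\in\K$ of level $t'>t_0$. Fix $j$ with $t_j<t'$ and $P(p')[z_j]<0$. For any $p\in\K_{t_0}$, an inner point of the segment $[p,p']$ lies in $\K_{t_j}$, and there $P(\cdot)[z_j]\geq0$. Hence $P(p)[z_j]>0$ for all $p\in\K_{t_0}$. By phase invariance, $P(p_0)$ is positive on $\C z_j$. This contradicts the assumption on $p_0$.

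\emph{Step 2: the subspace $V$.} Choose $z_\pm\in Z^\pm$. By phase invariance they are linearly independent over $\C$. Let $F$ be the restriction of $P(p_0)$ to $W=\C z_+\oplus\C z_-$. It has at most one positive eigenvalue and is nonnegative on both lines $\C z_\pm$. By part~2 of Lemma~\ref{lem:sub}, we may change the phases of $z_\pm$ so that both lie in $\ker F$. Then
\[
V=\C z_+\oplus\R z_-
\]
is nonnegative for $P(p_0)$. By Lemma~\ref{lem:deg}, $g$ has no zero on $V\setminus\{0\}$.

\emph{Step 3: the Hermitian type.} Here $\ker F$ is a complex subspace, so $F=0$ and
\begin{equation}\label{eq:onW}
P(p)[z]=\langle p-p_0,g(z)\rangle\qquad\text{for }z\in W.
\end{equation}
Let $\mathcal E$ be the image under $g$ of the unit sphere of $W$, and consider the cone
\[
\mathcal N=\{y\in\R^3:\ \langle p-p_0,y\rangle\geq0\text{ for all }p\in\K\}.
\]
Infeasibility gives $\mathcal E\cap\mathcal N=\emptyset$. For $y$ on the segment $[g(z_+),g(z_-)]$, the function $p\mapsto\langle p-p_0,y\rangle$ is nonnegative on $\K_{t_0}$. Taking a negative value on $\K$ above this slice, and taking one below it, are open and mutually exclusive conditions on $y$. Each holds at one end of the segment. Since the segment is connected, one of its points $y_0$ satisfies neither, that is, $y_0\in\mathcal N$.

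Identify the complex projective line of $W$ with the unit sphere $\mathbb S^2\subset\R^3$ by the Hopf map. The value of a Hermitian form at a unit vector is then an affine function on $\mathbb S^2$. So $\mathcal E=\alpha(\mathbb S^2)$ for an affine map $\alpha$ of $\R^3$. If $\alpha$ were singular, $\mathcal E$ would be convex and would contain $y_0$. Hence $\mathcal E$ is an ellipsoidal surface enclosing $y_0$. The segment $[0,y_0]\subseteq\mathcal N$ does not meet $\mathcal E$, so $\mathcal E$ also encloses $0$. Consequently $g/\|g\|$ is a diffeomorphism from the complex projective line of $W$ onto $\mathbb S^2$.

Given $p\in\R^3$, we can therefore choose $z\in W\setminus\{0\}$ for which~\eqref{eq:onW} is nonnegative. This proves part~1. The natural map from the real projective plane of $V$ to the complex projective line of $W$ is the identity in the charts $\xi\mapsto[\xi z_++z_-]$, and $[z_-]$ has just one preimage. This proves part~2.

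\emph{Step 4: the mixed type.} By Step~1, $\K$ has points on both sides of $\K_{t_0}$. Hence $\K_{t_0}$ is a disc of radius $b>0$. With $H_0=H+t_0K$, a unit vector $z$ lies in $Z$ if and only if
\begin{equation}\label{eq:Z}
z^*H_0z\geq b\,|z^TSz|.
\end{equation}
For $z\in\ker F$, the equations $F(z,z)=F(z,iz)=0$ combine to
\begin{equation}\label{eq:ker}
z^*H_0z+\bar\beta_0\,z^TSz=0.
\end{equation}

Suppose that $|\beta_0|=b$. After changing the sign of $z_-$ if necessary, $\real z_+^*H_0z_-\geq0$. Since also $z_\pm^*H_0z_\pm\geq0$, we have $z^*H_0z\geq0$ on the segment $[z_+,z_-]\subset\ker F$. By~\eqref{eq:ker}, the whole segment satisfies~\eqref{eq:Z}. After normalization it joins $Z^+$ to $Z^-$ within $Z$, which is impossible.

Thus $|\beta_0|<b$. Now~\eqref{eq:Z} and~\eqref{eq:ker} force $z_\pm^TSz_\pm=0$ and $z_\pm^*H_0z_\pm=0$. With $k_\pm=z_\pm^*Kz_\pm$, it follows that
\[
P(t,\beta)[e^{i\theta}z_\pm]=(t-t_0)k_\pm\qquad\text{for all }t,\beta,\theta.
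\]
The definition of $Z^\pm$ gives $k_+<0<k_-$. This proves part~3. It also proves part~1, since for every $p$ one of the lines $\C z_\pm$ is nonnegative.

For $z=\xi z_++sz_-\in V$ we have $z^TSz=2\xi s\sigma$, where $\sigma=z_+^TSz_-$. If $\sigma=0$, then $g$ has a zero on $[z_+,z_-]$, because $z^*Kz$ changes sign there. So $\sigma\neq0$. The only preimage of $(1,0)\in\R\times\C$ under $g/\|g\|$ is then $[z_-]$. In the chart $s=1$, the second component of this map is $2\sigma\xi/k_-+O(|\xi|^2)$. Hence $(1,0)$ is a regular value and $\deg(g,V)=1$.
\end{proof}

We can now state the main result. Let $\Omega\subseteq\R^3$ be nonempty, open and convex, possibly unbounded. Let $A$ and $N$ be admissible families of the same type on $\Omega$, with $N(p)$ positive definite for $p\in\Omega$. Denote the eigenvalues of $A(p)$ relative to $N(p)$ by $\lambda_1(p)\geq\dots\geq\lambda_{2n}(p)$, with $\lambda_3=-\infty$ if $n=1$. Put
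\begin{equation}\label{eq:phi}
\varphi=\max_{z\neq0}\ \inf_{p\in\Omega}\frac{A(p)[z]}{N(p)[z]},\qquad \nu=\inf_{p\in\Omega}\lambda_2(p).
\end{equation}
Both may be $-\infty$. The maximum exists by upper semicontinuity on the unit sphere. For $c\in\R$ and $P_c=A-cN$, we have
\[
\varphi\geq c\iff P_c\text{ is feasible on }\Omega,\qquad \lambda_k(p)\geq c\iff\ind P_c(p)\geq k.
\]
An \emph{escape path} from $p$ is a continuous map $\pi:[0,1)\to\Omega$ with $\pi(0)=p$ whose image lies in no compact subset of $\Omega$. The \emph{pass height} of $p$ is
\begin{equation}\label{eq:rho}
\rho(p)=\sup_{\pi}\ \inf_{0\leq s<1}\lambda_3(\pi(s)),
\end{equation}
where $\pi$ runs over the escape paths from $p$.

\begin{theorem}\label{thm:main}
With this notation, the following statements hold.
\begin{enumerate}
\item If there is no $p_0\in\Omega$ with $\lambda_2(p_0)=\lambda_3(p_0)=\nu$, then $\varphi=\nu$.
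\item If $p_0$ is any such point, then
\begin{equation}\label{eq:main}
\varphi=\rho(p_0)=\sup_{\|q\|=1}\ \inf\{\lambda_3(p_0+sq):\ s\geq0,\ p_0+sq\in\Omega\}.
\end{equation}
\item For $c\in\R$, we have $\varphi\geq c$ if and only if $\lambda_2\geq c$ on $\Omega$ and the set $\{p\in\Omega:\lambda_3(p)\geq c\}$ has no compact connected component.
\item If the type is mixed and $\varphi<\nu$, then $P_\nu$ has the property in part~3 of Lemma~\ref{lem:key} for some $t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho_0(p)$ be the last expression in~\eqref{eq:main}, with $p$ in place of $p_0$. Lemma~\ref{lem:ray} gives
\begin{equation}\label{eq:easy}
\varphi\leq\nu,\qquad \min\{\varphi,\lambda_3(p)\}\leq\rho_0(p)\leq\rho(p)\leq\lambda_3(p)\quad\text{for }p\in\Omega,
\end{equation}
as well as the necessity of the conditions in part~3. If $\varphi=\nu$, all the claims follow. So assume that $\varphi<\nu$, and fix $c\in(\varphi,\nu)$.

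The family $P_c$ is infeasible on $\Omega$. By compactness of the unit sphere, it is infeasible on a finite subset. Enlarge this subset to a compact convex set $\K\subset\Omega$ with nonempty interior, rotation invariant in the mixed case. Let $p_0$ minimize $\lambda_2$ on $\K$. If a minimizer of $\lambda_2$ on $\Omega$ is prescribed, we include it in $\K$ and take it as $p_0$. Put $\nu_0=\lambda_2(p_0)\geq\nu$.

Since $\nu_0>c$, the family $P_{\nu_0}$ is infeasible on $\K$, and it satisfies the assumptions of Lemma~\ref{lem:key}. Part~1 of that lemma gives $\lambda_2\geq\nu_0$ on all of $\Omega$, so $\nu_0=\nu$. Part~2 gives $\lambda_3(p_0)=\nu$. This proves part~1 of the theorem, and part~3 of the lemma proves part~4.

Let $V$ be the subspace from Lemma~\ref{lem:key}. For every $c'\in[c,\nu]$, the family $P_{c'}$ is infeasible on $\K$, and $P_{c'}(p_0)$ is nonnegative on $V$. By Lemma~\ref{lem:deg}, its gradient map $g_{c'}$ has no zero on $V\setminus\{0\}$. Homotopy invariance gives
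\[
\deg(g_c,V)=\deg(g_\nu,V)=1 .
\]
Now apply Lemma~\ref{lem:deg} to $P_c$, for which $\mathcal U=\{p\in\K:\lambda_3(p)>c\}$. As $V$ is positive for $P_c(p_0)$, we have $\delta(p_0)=1$. Therefore no path in $\mathcal U$ joins $p_0$ to $\partial\K$. It follows that
\begin{equation}\label{eq:island}
\text{the component of $p_0$ in the open set $\{p\in\Omega:\lambda_3(p)>c\}$ is contained in $\K$.}
\end{equation}
Hence $\rho(p_0)\leq c$. Keeping $p_0$ fixed and letting $c\downarrow\varphi$, we get $\rho(p_0)\leq\varphi$. Together with~\eqref{eq:easy}, this proves part~2.

Finally, let $\varphi<c_1\leq\nu$ and use~\eqref{eq:island} with some $c\in(\varphi,c_1)$. The component of $p_0$ in $\{\lambda_3\geq c_1\}$ is closed in $\Omega$ and contained in $\K$, so it is compact. This proves sufficiency in part~3.
\end{proof}

\subsection{Computing the value}

The equality $\lambda_2(p_0)=\lambda_3(p_0)$ cannot be tested in finite precision. The following procedure does not need this test.

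Suppose that $\Omega$ is bounded, $n\geq2$, and $\lambda_2,\lambda_3$ are Lipschitz with constant $L$. Let $\mathcal G\subset\Omega$ be a finite set such that the closed balls of radius $h$ around its points cover $\Omega$. A \emph{chain} from $p\in\mathcal G$ is a finite sequence in $\mathcal G$ that starts at $p$, has steps of length at most $2h$, and ends within distance $h$ of $\partial\Omega$. Let $\hat\rho(p)$ be the maximum, over these chains, of the smallest value of $\lambda_3$ on the chain. All values $\hat\rho(p)$ result from one bottleneck path computation in a graph.

\begin{corollary}\label{cor:grid}
Let $\varepsilon=Lh$. Let $\hat\varphi$ be the smallest among the numbers $\lambda_2(p)$, $p\in\mathcal G$, and those numbers $\hat\rho(p)$ that satisfy $\hat\rho(p)<\lambda_3(p)-\varepsilon$. Then $\varphi-\varepsilon\leq\hat\varphi\leq\varphi+5\varepsilon$.
\end{corollary}

\begin{proof}
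A chain yields a polygonal escape path whose points are within distance $h$ of the chain. Conversely, the closure of an escape path is connected and meets $\partial\Omega$, so the centres of the balls that meet it contain a chain. Thus $|\hat\rho-\rho|\leq\varepsilon$ on $\mathcal G$. If $\hat\rho(p)<\lambda_3(p)-\varepsilon$, then $\rho(p)<\lambda_3(p)$, and so $\rho(p)\geq\varphi$ by~\eqref{eq:easy}. This gives the lower bound.

If $\nu\leq\varphi+4\varepsilon$, then $\hat\varphi\leq\nu+\varepsilon\leq\varphi+5\varepsilon$. Otherwise take $p_0$ from Theorem~\ref{thm:main} and $p\in\mathcal G$ within distance $h$ of it. Prefixing the segment $[p_0,p]$ to escape paths shows that $\rho(p)\leq\rho(p_0)+\varepsilon$. Hence
\[
\hat\rho(p)\leq\varphi+2\varepsilon<\nu-2\varepsilon\leq\lambda_3(p)-\varepsilon,
\]
and $\hat\varphi\leq\varphi+2\varepsilon$.
\end{proof}

Only the three largest eigenvalues are needed, at $O((1+L\operatorname{diam}\Omega/\varepsilon)^3)$ points. A general $\Omega$ can be exhausted by relatively compact open convex sets, rotation invariant in the mixed case. The corollary applies to each of them. Their values decrease to $\varphi$ by the compactness argument in the proof of Theorem~\ref{thm:main}, but we claim no rate for this limit.

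\section{Formulas for structured singular values}\label{sec:mu}

For $M\in\C^{m,m}$ and $\gamma\in(0,1]$, put
\[
M_\gamma=\begin{bmatrix}\real M&-\gamma\imag M\\ \gamma^{-1}\imag M&\real M\end{bmatrix},\qquad \mathcal J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
For families of mixed type, the eigenvalues depend only on $t$ and $|\beta|$, so we may take $\beta=-|\beta|$. For $|\beta|<1$, set
\begin{equation}\label{eq:coord}
s=\frac{t}{\sqrt{1-|\beta|^2}},\qquad \gamma=\sqrt{\frac{1-|\beta|}{1+|\beta|}},\qquad v=\begin{bmatrix}\sqrt{1-|\beta|}\,\real z\\ \sqrt{1+|\beta|}\,\imag z\end{bmatrix}.
\end{equation}
The vector that corresponds in this way to $Mz$ is $M_\gamma v$. If $v'$ corresponds to $z'$, then
\begin{equation}\label{eq:pair}
\real z^*z'+\real(\bar\beta z^Tz')=v^Tv',\qquad t\imag z^*z'=s\,v^T\mathcal Jv'.
\end{equation}

\subsection{Real symmetric perturbations}

Let $\mu_{\rm sym}$ and $\mu_{+}$ be the structured singular values for real symmetric and for real symmetric positive semidefinite perturbations. On the half-strip $\Pi=\R\times(0,1]$, define
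\begin{equation}\label{eq:ell}
\ell_k(s,\gamma)=\sigma_k\left(\begin{bmatrix}\real M&-\gamma\imag M-sI\\ \gamma^{-1}\imag M+sI&\real M\end{bmatrix}\right)^2-s^2 .
\end{equation}

\begin{theorem}\label{thm:sym}
Let $M\in\C^{m,m}$, $m\geq2$, and $\nu=\inf_\Pi\ell_2$. If there is no point of $\Pi$ at which $\ell_2=\ell_3=\nu$, then $\mu_{\rm sym}(M)^2=\max\{0,\nu\}$. If $(s_0,\gamma_0)$ is such a point, then
\begin{equation}\label{eq:sym}
\mu_{\rm sym}(M)^2=\max\Big\{0,\ \sup_\pi\ \inf_{(s,\gamma)\in\pi}\ell_3(s,\gamma)\Big\},
\end{equation}
where $\pi$ runs over the paths in $\Pi$ that start at $(s_0,\gamma_0)$ and along which $|s|+1/\gamma$ is unbounded. It suffices to use the images of rays under~\eqref{eq:coord}.

The same statements hold with $\mu_+(M)$ in place of $\mu_{\rm sym}(M)^2$ if $\ell_k(s,\gamma)$ is replaced by the $k$th largest eigenvalue of $((I+s\mathcal J)M_\gamma)_H$.
\end{theorem}

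\begin{proof}
Let $c>0$ and write $x=Mz$. We have $\mu_{\rm sym}(M)^2\geq c$ if and only if a real symmetric matrix of norm at most $c^{-1/2}$ maps $x$ to $z$ for some $z\neq0$. By Lemma~\ref{lem:map} and~\eqref{eq:gram}, this means that
\[
\imag z^*x=0,\qquad \|x\|^2-c\|z\|^2\geq|x^Tx-c\,z^Tz|.
\]
Equivalently, $z$ is a solution for $A-cN$ on $\Omega=\R\times\{|\beta|<1\}$, where
\begin{equation}\label{eq:AN}
A(t,\beta)[z]=\|x\|^2+\real(\bar\beta x^Tx)+2t\imag z^*x,\qquad N(t,\beta)[z]=\|z\|^2+\real(\bar\beta z^Tz).
\end{equation}
These families are of mixed type, and $\mu_{\rm sym}(M)^2=\max\{0,\varphi\}$. By~\eqref{eq:pair}, $N[z]=\|v\|^2$ and
\[
A[z]=\|M_\gamma v\|^2+2s\,v^T\mathcal JM_\gamma v=\|(M_\gamma-s\mathcal J)v\|^2-s^2\|v\|^2 .
\]
Hence $\lambda_k(t,\beta)=\ell_k(s,\gamma)$. Paths in $\Omega$ project to $\Pi$, and paths in $\Pi$ lift to $\Omega$ with $\beta=-|\beta|$. A path is an escape path exactly when $|s|+1/\gamma$ is unbounded on it. The result now follows from Theorem~\ref{thm:main}.

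For $\mu_+$, apply Lemma~\ref{lem:map} to $\Delta-\frac\tau2I$ with the bound $\frac\tau2$. It shows that a real $\Delta$ with $0\preceq\Delta\preceq\tau I$ maps $X$ to $Y$ if and only if $X^TY$ is symmetric and $\tau X^TY\succeq Y^TY$. The argument above then applies with $c=1/\tau$, the same $N$, and
\[
A(t,\beta)[z]=\real z^*x+\real(\bar\beta z^Tx)+t\imag z^*x=v^T(I+s\mathcal J)M_\gamma v .\qedhere
\]
\end{proof}

\begin{remark}
Minimizing $\ell_2$ in~\eqref{eq:ell} along $s=0$ gives the formula for real perturbations~\cite{Qiu95}, and minimizing it along $\gamma=1$ gives the one for Hermitian perturbations~\cite{Kar11}. The joint minimum $\nu$ is thus the natural guess for $\mu_{\rm sym}^2$. Section~\ref{sec:ex} shows that this guess is wrong.

Theorem~\ref{thm:sym} also covers every class $\{O\Delta:\Delta=\Delta^T\text{ real}\}$ with a fixed real orthogonal $O$, whose structured singular value is $\mu_{\rm sym}(MO)$. Real Hamiltonian and real persymmetric matrices are such classes.
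\end{remark}

\subsection{Real dissipative perturbations of bounded phase}

For $0<\theta<\pi/2$, let $\mathcal D_\theta$ be the set of real $\Delta$ with $\Delta+\Delta^T\succ0$ and $|\arg x^*\Delta x|\leq\theta$ for all $x\in\C^m\setminus\{0\}$. The real angular stability radius of~\cite{KhoMQR26} is the infimum of the $\theta$ for which $I+\Delta M$ is singular for some $\Delta\in\mathcal D_\theta$. Here part~4 of Theorem~\ref{thm:main} excludes a gap.

\begin{theorem}\label{thm:angle}
Let $M\in\C^{m,m}$ satisfy $z^*Mz\notin(-\infty,0]$ for all $z\neq0$. There is $\Delta\in\mathcal D_\theta$ with $\det(I+\Delta M)=0$ if and only if $((I+s\mathcal J)M_\gamma)_H$ has at least two nonpositive eigenvalues for all $\gamma\in(0,1]$ and $|s|<\cot\theta$.
\end{theorem}

\begin{proof}
Put $a=\cot\theta$. For real $\Delta$ with $\Delta_H\succ0$, the phase bound means that $\Delta_H+ia\Delta_S\succeq0$. For $z\neq0$, let $X$ and $Y$ be the real $m\times2$ matrices associated with $-Mz$ and $z$, and put $T=X^TY$. If $\Delta\in\mathcal D_\theta$ and $\Delta X=Y$, then $T_H+iaT_S\succeq0$. By~\eqref{eq:gram}, this reads
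\begin{equation}\label{eq:sector}
-\real z^*Mz\geq\big(|z^TMz|^2+a^2(\imag z^*Mz)^2\big)^{1/2}.
\end{equation}
Conversely, suppose that~\eqref{eq:sector} holds. The assumption on $M$ gives $\imag z^*Mz\neq0$, and hence $T_H\succ0$. The matrix
\[
\Delta=(YT^{-1})\,T\,(YT^{-1})^T+I-XX^\dagger
\]
satisfies $\Delta X=Y$ and $\Delta_H+ia\Delta_S\succeq0$. A null vector of $\Delta_H$ has the form $X\eta$ with $Y^TX\eta=0$, so it is zero. Thus $\Delta\in\mathcal D_\theta$.

Now take $N[z]=\|z\|^2$, $\Omega=\{t^2/a^2+|\beta|^2<1\}$ and
\[
A(t,\beta)[z]=-\real z^*Mz-t\imag z^*Mz-\real(\bar\beta z^TMz).
\]
Then~\eqref{eq:sector} has a solution if and only if $\varphi\geq0$. By~\eqref{eq:pair}, the eigenvalue condition of the theorem says that $\nu\geq0$. It remains to exclude $\varphi<0\leq\nu$. In that case, part~4 of Theorem~\ref{thm:main} gives two points $\zeta$ of the numerical range of $M$ that lie on the line $\real\zeta+t_0\imag\zeta=-\nu$ and have imaginary parts of opposite signs. By convexity, the numerical range contains $-\nu\leq0$, a contradiction.
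\end{proof}

\subsection{Four complex blocks}

Let $\mu_4$ be the structured singular value for $\Delta=\diag(\Delta_1,\dots,\Delta_4)$ with arbitrary $\Delta_j\in\C^{m_j,m_j}$. On the open simplex $\Sigma=\{p\in\R^4:p_j>0,\ \sum_jp_j=1\}$, put
\[
M(p)=D_p^{1/2}MD_p^{-1/2},\qquad D_p=\diag(p_1I_{m_1},\dots,p_4I_{m_4}).
\]

\begin{theorem}\label{thm:four}
If $\sigma_1(M(p))$ has a minimizer $p_0\in\Sigma$ with $\sigma_1(M(p_0))=\sigma_2(M(p_0))$, then
\[
\mu_4(M)=\sup_{q\in\partial\Sigma}\ \inf_{0\leq s<1}\sigma_2\big(M((1-s)p_0+sq)\big),
\]
where $\partial\Sigma$ is the relative boundary. Otherwise $\mu_4(M)=\inf_{p\in\Sigma}\sigma_1(M(p))$.
\end{theorem}

\begin{proof}
For $c>0$, we have $\mu_4(M)^2\geq c$ if and only if some $z\neq0$ satisfies $\|(Mz)_j\|^2\geq c\|z_j\|^2$ for all four blocks. So $\mu_4(M)^2=\varphi$ for $A(p)[z]=z^*M^*D_pMz$ and $N(p)[z]=z^*D_pz$ on $\Sigma$, regarded as an open subset of $\R^3$. These families are of Hermitian type, with $\lambda_2=\sigma_1(M(p))^2$ and $\lambda_3=\sigma_2(M(p))^2$. Apply Theorem~\ref{thm:main}.
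\end{proof}

The equality with the scaling bound at a simple singular value is classical~\cite{Doy82,PacD93}. The first formula supplies the value in the remaining case.

\section{Structured stability radii of DH systems}\label{sec:DH}

Throughout this section, the system~\eqref{eq:DH} is asymptotically stable.

\subsection{Complex stability radius}

\begin{definition}
Let $B_J,B_R,B_Q$ be complex matrices with $n$ rows. A triple $(\Delta_J,\Delta_R,\Delta_Q)$ is \emph{structure-preserving} if $\Delta_J$ is skew-Hermitian, $\Delta_R$ and $\Delta_Q$ are Hermitian, and the matrices
\[
\tilde J=J+B_J\Delta_JB_J^*,\qquad \tilde R=R+B_R\Delta_RB_R^*,\qquad \tilde Q=Q+B_Q\Delta_QB_Q^*
\]
satisfy $\tilde R\succeq0$ and $\tilde Q\succeq0$. The radius $r_\C(J,R,Q)$ is the infimum of $\max\{\|\Delta_J\|,\|\Delta_R\|,\|\Delta_Q\|\}$ over those triples for which $(\tilde J-\tilde R)\tilde Q$ has an eigenvalue in $i\R$.
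\end{definition}

Different tolerances for the three coefficients are obtained by scaling the restriction matrices. For $w\in\R$, let $\mathcal W_w$ be the complex vector space of tuples $z=(x,e,u_J,u_R,u_Q)$ with
\begin{equation}\label{eq:W}
e=Qx+B_Qu_Q,\qquad Je+B_Ju_J=iwx,\qquad Re+B_Ru_R=0.
\end{equation}
Put $v_J=B_J^*e$, $v_R=B_R^*e$ and $v_Q=B_Q^*x$. For $t\in\R$ and positive weights with $p_J+p_R+p_Q=1$, define on $\mathcal W_w$
\[
A[z]=t\imag x^*e+\sum_{X\in\{J,R,Q\}}p_X\|v_X\|^2,\qquad N[z]=\sum_{X\in\{J,R,Q\}}p_X\|u_X\|^2 .
\]
If $N[z]=0$, then $(J-R)Qx=iwx$, so $z=0$ by asymptotic stability. Thus $N$ is positive definite, and $A$ and $N$ are families of Hermitian type on an open prism in $\R^3$. Let $\varphi_w$ be their value, as given by Theorem~\ref{thm:main}, with $\varphi_w=-\infty$ if $\mathcal W_w=\{0\}$.

\begin{theorem}\label{thm:JRQ}
We have $r_\C(J,R,Q)^{-2}=\sup_{w\in\R}\max\{0,\varphi_w\}$.
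\end{theorem}

\begin{proof}
For $\tau>0$, the inequality $\varphi_w\geq\tau^{-2}$ means that some nonzero $z\in\mathcal W_w$ satisfies
\begin{equation}\label{eq:four}
\imag x^*e=0,\qquad \|u_X\|\leq\tau\|v_X\|\quad\text{for }X\in\{J,R,Q\}.
\end{equation}
Suppose that a structure-preserving triple with norms at most $\tau$ gives $(\tilde J-\tilde R)\tilde Qx=iwx$, $x\neq0$. Put $e=\tilde Qx$. Then $e^*x$ is real, so the real part of $e^*(\tilde J-\tilde R)e=iw\,e^*x$ gives $e^*\tilde Re=0$. Hence $\tilde Re=0$ and $\tilde Je=iwx$. With $u_X=\Delta_Xv_X$, we obtain~\eqref{eq:W} and~\eqref{eq:four}.

Conversely, let $z\neq0$ satisfy~\eqref{eq:W} and~\eqref{eq:four}. Then $x\neq0$, since $x=0$ would give in turn $u_Q=0$, $e=0$, $u_J=0$ and $u_R=0$. By~\eqref{eq:W},
\[
v_Q^*u_Q=x^*e-x^*Qx,\qquad v_R^*u_R=-e^*Re,\qquad v_J^*u_J=iw\,e^*x-e^*Je.
\]
So the single condition $\imag x^*e=0$ makes the first two numbers real and the third imaginary. Apply~\eqref{eq:krein} to the pairs $(v_Q,u_Q)$, $(v_R,u_R)$ and $(v_J,iu_J)$. This yields Hermitian matrices $\Delta_Q$, $\Delta_R$ and $i\Delta_J$ of norm at most $\tau$ with $\Delta_Xv_X=u_X$. Therefore $(\tilde J-\tilde R)\tilde Qx=iwx$.

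With $R_\tau=R+\tau B_RB_R^*\succeq0$, we have $B_R(\tau v_R-u_R)=R_\tau e$. So~\eqref{eq:krein} gives
\[
\tilde R=R_\tau-R_\tau e\,(e^*R_\tau e)^\dagger e^*R_\tau\succeq0
\]
by the Cauchy--Schwarz inequality. If $\tilde Q\succeq0$, the triple is structure-preserving. If not, multiply $\Delta_Q$ by the factor in $(0,1)$ for which $\tilde Q$ is positive semidefinite and singular. The new triple is structure-preserving and produces the eigenvalue $0$. In both cases $r_\C(J,R,Q)\leq\tau$.
\end{proof}

\subsection{Real stability radius}

Now let $J,R,Q$ and $B\in\R^{n,m}$ be real. Let $r_\R(R;B)$ be the infimum of $\|\Delta\|$ over the real symmetric $\Delta$ for which $(J-R-B\Delta B^T)Q$ has an eigenvalue in $i\R$. Here the dissipation may become indefinite, so that actual instability can occur. Define $r_\R(Q;B)$ in the same way for $(J-R)(Q+B\Delta B^T)$, subject to $Q+B\Delta B^T\succeq0$.

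\begin{corollary}\label{cor:real}
Let
\[
G(w)=B^TQ\big(iwI-(J-R)Q\big)^{-1}B,\qquad G_Q(w)=B^T\big(iwI-(J-R)Q\big)^{-1}(J-R)B.
\]
Then, with $\mu_{\rm sym}$ given for $m\geq2$ by Theorem~\ref{thm:sym},
\[
r_\R(R;B)^{-1}=\sup_{w\in\R}\mu_{\rm sym}(G(w)),\qquad r_\R(Q;B)^{-1}=\sup_{w\in\R}\mu_{\rm sym}(G_Q(w)).
\]
\end{corollary}

\begin{proof}
The two perturbed matrices have the eigenvalue $iw$ if and only if $\det(I+\Delta G(w))=0$ and $\det(I-\Delta G_Q(w))=0$, respectively. The constraint $Q+B\Delta B^T\succeq0$ does not change the infimum, by the scaling argument at the end of the preceding proof.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples can be checked by hand. Let $\Gamma=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, with eigenvectors $f_1=(1,i)^T/\sqrt2$ and $f_2=\bar f_1$. Suppose that $Mf_j=m_jf_j$. For $z=z_1f_1+z_2f_2$, the families~\eqref{eq:AN} satisfy
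\[
(A-\lambda N)[z]=(a_1-\lambda)|z_1|^2+(a_2-\lambda)|z_2|^2+2\real\big(\bar\beta(m_1m_2-\lambda)z_1z_2\big),
\]
where $a_j=|m_j|^2+2t\imag m_j$. Hence $\lambda_2\geq\max\{a_1,a_2\}$, with equality at $\beta=0$. The eigenvalues $\lambda_1=\lambda_2$ and $\lambda_3=\lambda_4$ are the two roots of
\begin{equation}\label{eq:quad}
(a_1-\lambda)(a_2-\lambda)=|\beta|^2\,|m_1m_2-\lambda|^2 .
\end{equation}

\begin{example}
Let $M=e^{i\pi/4}\Gamma$. Then $a_{1,2}=1\pm\sqrt2\,t$, so $\nu=1$. On the other hand, $\det(I-\Delta M)=1+i\det\Delta\neq0$ for every real symmetric $\Delta$, so $\mu_{\rm sym}(M)=0$. The bound $\nu$ therefore does not approximate $\mu_{\rm sym}^2$ within any constant factor. On the ray $t=0$, equation~\eqref{eq:quad} reads $(1-\lambda)^2=|\beta|^2(1+\lambda^2)$. There $\lambda_3$ decreases from $1$ to $0$, in agreement with~\eqref{eq:sym}.
\end{example}

\begin{example}
The gap can survive the maximization over $w$. Consider two planar masses joined by a damper, with a gyroscopic force acting on the first:
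\[
J=\begin{bmatrix}5\Gamma&0\\0&0\end{bmatrix},\quad R=6\begin{bmatrix}I&-I\\-I&I\end{bmatrix},\quad Q=\begin{bmatrix}I&0\\0&I/6\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Here $G(w)=((a+ib)I-5\Gamma)^{-1}$, with
\[
a=\frac{6w^2}{1+w^2},\qquad b=w+\frac{6w}{1+w^2}.
\]
A real symmetric $\Delta$ with eigenvalues $\alpha\pm\kappa$, $\kappa\geq0$, has norm $|\alpha|+\kappa$. It produces the eigenvalue $iw$ if and only if
\[
(a+ib+\alpha)^2+25=\kappa^2 .
\]
This never holds for $\Delta=0$, so the system is asymptotically stable. For $w=0$, the smallest norm is $5$. For $w\neq0$, we need $\alpha=-a$ and $|b|\leq5$, and the norm is $a+\sqrt{25-b^2}$. This is at least $5$. Indeed, if $a<5$, then $w^2<5$, and $a^2+b^2=a(49+w^2)/6\leq10a$ gives $25-b^2\geq(5-a)^2$. Hence $r_\R(R;B)=5$.

At $w=1$ we have $a=3$ and $b=4$, so $\mu_{\rm sym}(G(1))=1/6$. Moreover $m_1=1/(3-i)$ and $m_2=1/(3+9i)$, which gives
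\[
a_1=\frac{1+2t}{10},\qquad a_2=\frac{1-18t}{90},\qquad m_1m_2=\frac{3-4i}{150}.
\]
Thus $\nu=1/18$, attained at $p_0=(-2/9,0)$, where $\lambda_2=\lambda_3$. Using $\nu$ in place of $\mu_{\rm sym}^2$ in Corollary~\ref{cor:real} would give a radius of at most $\sqrt{18}<5$. On the ray $t=-2/9$, the smaller root of~\eqref{eq:quad} decreases from $1/18$ to $1/36$, which is the correct value of $\mu_{\rm sym}(G(1))^2$.
\end{example}

\section{Conclusion}

For phase-invariant systems of four quadratic forms, of Hermitian or mixed type, the duality gap is determined by one further eigenvalue. It is the drop from the dual optimum to the mountain pass of that eigenvalue. This gave exact formulas for real symmetric, semidefinite and Hamiltonian perturbations, for four complex blocks, and for the simultaneous complex perturbation of all three coefficients of a DH system.

The proof uses three parameters in an essential way. Real skew-symmetric perturbations, and with them the real radius for the pair $(J,R)$ studied in~\cite{BagGS21}, require more parameters. We do not know an analogue of~\eqref{eq:main} for them.

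\end{document}
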